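# Private Linear Transformation: The Finite-Precision Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Linear Transformation (PLT), a user computes $L$ linear combinations of a secret $D$-subset of $K$ messages. For uniformly random MDS coefficient matrices over a large field, the optimal download is known to be $K-D+L$ messages. We study the coefficients used in random projections: independent, identically distributed, mean-zero integers with bounded kurtosis and $b$ bits of precision. Let $L/K\to\lambda$ and $D/K\to\delta$ with $0<\lambda<\delta<1$, let the field have characteristic at least $K$, and require exact recovery. We prove that if $b=o(\sqrt{\log K})$, every protocol downloads $(1-o(1))K$ messages. If $b=o(\log K)$, every protocol downloads $K-D+L+\Omega(K)$ messages. Both bounds hold for nonlinear protocols that may leak $o(K)$ bits about the subset. Conversely, for discrete Gaussian coefficients with $b=O_\varepsilon(\log K)$, we give a perfectly private protocol that downloads at most $K-D+L+\varepsilon K$ messages.

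## I. Introduction

This paper concerns *PLT with Joint Privacy (JPLT)*, a problem introduced by Esmati, Heidarzadeh, and Sprintson [1]. A server holds $K$ messages. A user wishes to apply an $L\times D$ matrix $V$ to $D$ of them without revealing which ones. Privately retrieving those messages from one server requires downloading everything [3]. The discovery of [1] is that privately transforming them can be much cheaper: over a sufficiently large field, $K-D+L$ downloaded messages are necessary and sufficient. The application motivating [1] is dimensionality reduction, where a random matrix is applied to a secret set of attributes.

The saving comes from the randomness of $V$, which acts as a key. In [1], $V$ is uniform over all Maximum Distance Separable (MDS) matrices. The later results for full-rank matrices [2] and for multiple servers [4] also assume a uniform distribution. Random projections are different. Their entries are signs, elements of $\{0,\pm1\}$ [5], or quantized Gaussians, and the privacy argument of [1] does not apply to them. Finite-alphabet coefficients are studied in private inference [6], but there the secret is the coefficient vector itself rather than a support.

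This leaves a basic question: does the gain of JPLT survive for the matrices that motivated it?

### A. Main Contributions

We answer this question in the regime where $L$, $D$ and $K$ grow proportionally and the characteristic is at least $K$. For every fixed nonzero mean-zero distribution on a finite set of integers, the gain disappears, and downloading the whole dataset is asymptotically optimal. For discrete Gaussian coefficients, we show that order $\log K$ bits of precision are necessary and sufficient to come within a small fixed fraction of the download in [1].

The converse proofs attach a lattice to each query and apply the reverse Minkowski theorem [7] to one step of its canonical filtration [8]. Their main new ingredient is a covering bound for rational subspaces of small height (Lemma 3). Its proof uses an anti-concentration estimate for most directions, in the spirit of [9]. Lemma 5 adapts the Fourier method of Halász [10] and the sumset argument of inverse Littlewood–Offord theory [11].

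Our achievability scheme, the *Gaussian Lattice protocol*, uses the smoothing argument behind the discrete Gaussian leftover hash lemma [13], [14]. We need a version in which the matrix is nearly orthogonal, has rows in a prescribed lattice, and has only linearly many columns. We obtain it with the least-common-denominator method of [12].

## II. Problem Setup

Logarithms are natural unless a base is shown. We write $|x|$ for the Euclidean norm, $\|x\|$ for the $\ell_\infty$ distance from $x$ to the nearest integer vector, and $e(x)=e^{2\pi ix}$.

Let $p\ge K$ be a prime and $q$ a power of $p$. The server stores $X=[X_1,\dots,X_K]^{\mathsf T}$, uniform on $\mathbb F_q^K$. The *support* $W$ is a uniform $D$-subset of $[K]=\{1,\dots,K\}$. The *coefficient matrix* $V\in\mathbb Z^{L\times D}$ has independent entries with a common law $\mu$. The variables $X,W,V$ are independent, and the server knows only their distributions.

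The law $\mu$ may depend on $K$. We assume that, for a fixed constant $\kappa$, a sample $v\sim\mu$ satisfies
$$\mathbb Ev=0,\qquad \mathbb Ev^2=\sigma^2>0,\qquad \mathbb Ev^4\le\kappa\sigma^4 .$$
We call $b=\log_2(2+\sigma)$ the *precision*. Let $U$ be the $L\times K$ matrix that equals $V$ on the columns in $W$ and is zero elsewhere, with rows $u_1,\dots,u_L$. The *demand* is $UX=VX_W$.

The user sends a discrete query $Q$, a randomized function of $(W,V)$. The server returns an answer $A$, a function of $(Q,X)$. The *recoverability condition* is $H(UX\mid A,Q,W,V)=0$. The *leakage* is $I(W;Q)$, and the *joint privacy condition* of [1] is that the leakage is zero.

The *download* is $\Delta=H(A\mid Q)/\log q$, and the *rate* is $L/\Delta$. Our lower bounds on $\Delta$ also hold with $H(A)$ in place of $H(A\mid Q)$, which is the convention of [1].

By the *proportional regime* we mean any sequence of instances with $K\to\infty$, $L/K\to\lambda$, $D/K\to\delta$, and $0<\lambda<\delta<1$.

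## III. A Necessary Condition for JPLT Protocols

For each value of $Q$, let $\mathcal C\subseteq\mathbb F_p^K$ be the span of the rows of all matrices $U$ that have positive probability given $Q$. For $S\subseteq[K]$, let $\mathcal C_S$ be the subcode supported in $S$.

To handle leakage we use Marton's inequality [15]. Let $\xi$ be a random vector with at most $K$ coordinates, $T$ a random variable, and $\nu$ a product distribution. Then $\xi$ can be coupled with a vector $\xi'\sim\nu$, independent of $T$, so that their Hamming distance satisfies
$$\mathbb E\,d_H(\xi,\xi')\le\sqrt{\tfrac K2\,\mathbb E\,D_{\rm KL}(P_{\xi|T}\,\Vert\,\nu)} .\tag{1}$$

For the analysis only, fix $1\le j\le K-D$. Let $B$ be a uniform $j$-subset of $[K]\setminus W$, chosen with fresh randomness, and put $S=W\cup B$ and $g=j/(D+j)$. Given $S$, the set $B$ is a uniform $j$-subset of $S$. Also $I(W;Q\mid S)\le I(W;Q)$.

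Let $T$ be any random variable that determines $S$. Applying (1) conditionally on $S$ gives a set $B'$ that, given $T$, contains each element of $S$ independently with probability $g$, and
$$\mathbb E|B\triangle B'|\le\sqrt{\tfrac K2\big(I(W;T\mid S)+\log(K+1)\big)} .\tag{2}$$

The next lemma is a leakage-tolerant form of the converse argument in [1].

**Lemma 1.** *Every protocol satisfies $\Delta\ge\mathbb E\dim\mathcal C$. In the proportional regime, if $b=o(\log K)$, the leakage is $o(K)$, and $j\ge\gamma K$ for a fixed $\gamma>0$, then*
$$\mathbb E\dim\mathcal C\ge\mathbb E\dim\mathcal C_S+K-D-j-o(K).$$

*Proof:* Fix $Q$. Since $X$ is independent of $(W,V,Q)$, the answer determines $UX$ for every $U$ of positive conditional probability. It therefore determines $cX$ for all $c\in\mathcal C$, which proves the first claim.

Add the elements of $[K]\setminus W$ to $W$ in random order. Let $B_i$ be the first $i$ elements and $S_i=W\cup B_i$. Let $Z_i\subseteq S_i$ be the set of coordinates at which all of $\mathcal C_{S_i}$ vanishes. Step $i$ raises the dimension of the subcode by one unless the new element lies in $Z_i$. This exception has probability at most $\mathbb E|Z_i|/i$.

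Every element of $Z_i\setminus B_i$ indexes a column of $V$ that is zero modulo $p$. Since $\Pr(v\not\equiv0)\ge1/\kappa-\sigma^2/p^2$, the expected number of such columns is $o(1)$. Now (2) with $T=(Q,S_i)$ gives, uniformly in $i$,
$$\tfrac{D}{D+i}\,\mathbb E|Z_i|=\mathbb E|Z_i\setminus B_i'|=o(K).$$
Summing over $j<i\le K-D$ completes the proof. ∎

## IV. Main Results

**Theorem 1.** *In the proportional regime, if $b=o(\sqrt{\log K})$, then every protocol with leakage $o(K)$ has $\Delta\ge(1-o(1))K$.*

**Theorem 2.** *There is a constant $\gamma=\gamma(\lambda,\delta,\kappa)>0$ such that, in the proportional regime, if $b=o(\log K)$, then every protocol with leakage $o(K)$ has $\Delta\ge K-D+L+(\gamma-o(1))K$.*

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is a $\beta_0$ such that the following holds for each fixed $\beta\ge\beta_0$, all sufficiently large $K$, and all $1\le L\le D<K$. If $\mu(v)\propto\exp(-\pi v^2/K^{2\beta})$ on $\mathbb Z$, so that $b=\beta\log_2K+O(1)$, then there is a linear protocol with zero leakage and $\Delta\le K-D+L+\varepsilon K+4$. Its queries do not depend on $p$ or $q$.*

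Both converses split the lattice of a query into a dense part and a sparse quotient. The image of a row of $U$ in the quotient has entropy $o(K)$ given the query, so revealing it would add little leakage. We show that it would nevertheless expose $W$ unless the dense part is large.

**Remark 1.** Theorem 1 covers sign matrices, the ternary matrices of [5], and symmetric quantizations of a Gaussian with any fixed word length. For these, the capacity tends to $\lambda$, the rate of downloading everything. The capacity in [1] tends to $\lambda/(1-\delta+\lambda)$. For $\delta=0.9$ and $\lambda=0.1$, the two values are $1/10$ and $1/2$.

**Remark 2.** For discrete Gaussian coefficients and any sufficiently small fixed $\varepsilon>0$, Theorems 2 and 3 show that the precision needed to download at most $K-D+L+\varepsilon K$ messages is $\Theta(\log K)$.

**Remark 3.** The results also hold for linear protocols on real data, with $\Delta$ the expected number of real combinations downloaded. The converses bound $\mathbb E\dim\mathcal C$, and the real rank of a set of integer vectors is at least its rank modulo $p$. The protocol of Theorem 3 works over $\mathbb Z$.

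**Remark 4.** We do not determine whether some linear saving is possible when $b$ lies between the orders $\sqrt{\log K}$ and $\log K$. The converses do not cover $L=o(K)$ or approximate recovery. We make no claim that the protocol of Theorem 3 is computationally efficient.

## V. Proof of Converse

Throughout this section we are in the proportional regime, $b=o(\log K)$, and the leakage is $o(K)$.

### A. Facts About Lattices

Let $\Lambda$ be a lattice of rank $n\le K$, with dual $\Lambda^*$ taken in its span. Put $\rho_s(x)=e^{-\pi|x|^2/s^2}$, extended to sets by summation. Let $\mathcal D_{\Lambda,s}$ be the distribution on $\Lambda$ proportional to $\rho_s$. The *height* of a rational subspace $E\subseteq\mathbb R^K$ is $\operatorname{ht}(E)=\det(E\cap\mathbb Z^K)\ge1$. We use the following known facts.

- **(F1)** (Poisson summation; see [16].) We have $\rho_s(\Lambda)=s^n\rho_{1/s}(\Lambda^*)/\det\Lambda$ and $\rho_s(\Lambda+c)\le\rho_s(\Lambda)$. For $a\ge1$, $\rho_{as}(\Lambda)\le a^n\rho_s(\Lambda)$. For $x\sim\mathcal D_{\Lambda,s}$ and $y$ in the span of $\Lambda$,
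$$\mathbb E\,e(\langle x,y\rangle)=\frac{\rho_{1/s}(\Lambda^*+y)}{\rho_{1/s}(\Lambda^*)},\qquad \mathbb E\langle x,y\rangle^2\le\frac{s^2|y|^2}{2\pi}.$$
For $\Lambda=\mathbb Z$, we have $s\le\rho_s(\mathbb Z)\le1+s$ and $\Pr(|x|>as)\le2e^{-\pi a^2}$.
- **(F2)** (Gibbs' inequality.) A random vector $x$ in a coset of $\Lambda$ satisfies $H(x)\le\log\rho_s(\Lambda)+\pi\mathbb E|x|^2/s^2$.
- **(F3)** (See [17].) We have $\operatorname{ht}(E^\perp)=\operatorname{ht}(E)$ and $\operatorname{ht}(E\cap E')\le\operatorname{ht}(E)\operatorname{ht}(E')$. The dual of $E\cap\mathbb Z^K$ is the orthogonal projection of $\mathbb Z^K$ onto $E$. For a primitive sublattice $N\subseteq\Lambda^*$, $\det(\Lambda\cap N^\perp)=\det\Lambda\det N$.
- **(F4)** (Transference [16].) If all nonzero vectors of $\Lambda^*$ have norm at least $\xi$, then $\Lambda$ has covering radius at most $n/\xi$.
- **(F5)** (Reverse Minkowski theorem [7].) If every sublattice of $\Lambda$ has determinant at least $1$, then $\rho_{1/\tau}(\Lambda)\le3/2$, where $\tau=10(\log_2K+2)$.

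Set $t=2^b\tau^2=K^{o(1)}$. Call a rational subspace $E$ *dense* if every sublattice $N$ of $(E\cap\mathbb Z^K)^*$ has $\det N\ge t^{-\operatorname{rank}N}$. A dense subspace has height at most $t^K$.

### B. The Dense Part of a Query

**Lemma 2.** *There is a dense subspace $E\subseteq\mathbb R^S$, determined by $(Q,S)$, with the following properties.*

1. *Adding the reduction of $E\cap\mathbb Z^K$ modulo $p$ to $\mathcal C_S$ increases its dimension by at most $K\log t/\log p=o(K)$.*
2. *If $P$ is the orthogonal projection onto $E^\perp$, then $H(Pu_l\mid Q,S)\le1+\pi K/\tau^2=o(K)$ for every $l$.*

*Proof:* Let $\Lambda=\{x\in\mathbb Z^S:x\bmod p\in\mathcal C_S\}$. It contains every $u_l$. Choose a sublattice $\Lambda_0$ minimizing $\det\Lambda_0/t^{\operatorname{rank}\Lambda_0}$, and let $E$ be its span. By minimality, $\Lambda_0=\Lambda\cap E$. Comparison with the zero lattice gives $\det\Lambda_0\le t^K$.

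For a primitive $N\subseteq\Lambda_0^*$, comparison with $\Lambda_0\cap N^\perp$ gives $\det N\ge t^{-\operatorname{rank}N}$. Since $(E\cap\mathbb Z^K)^*\subseteq\Lambda_0^*$, the subspace $E$ is dense. The index of $\Lambda_0$ in $E\cap\mathbb Z^K$ is at most $t^K$, which proves part 1.

A sublattice $N\subseteq P\Lambda$ has a preimage in $\Lambda$ of determinant $\det\Lambda_0\det N$. Minimality therefore gives $\det N\ge t^{\operatorname{rank}N}$. By (F5), $\rho_{t/\tau}(P\Lambda)\le3/2$. Part 2 follows from (F2) and $\mathbb E|u_l|^2\le\sigma^2K$. ∎

The next lemma shows that, up to a small change of dimension, there are few dense subspaces.

**Lemma 3.** *Fix $\eta\in(0,1)$. For large $K$ there is a family $\mathcal N$ of subspaces with*
$$\log|\mathcal N|=O\!\left(\frac{K^2\log^2t}{\eta\log K}\right)$$
*such that, for every dense $E$, there is an $\tilde E\in\mathcal N$ for which $E\cap\tilde E$ has codimension less than $\eta K$ in both $E$ and $\tilde E$.*

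*Proof:* We show that a short list of integer vectors nearly determines $E$. Put $\Lambda=E\cap\mathbb Z^K$, $r=t\tau$ and $R=(e^5t)^{1/\eta}$, so that $Rr=K^{o(1)}$. By (F5), $\rho_{1/r}(\Lambda^*)\le3/2$. Hence, by (F1),
$$\text{any ball of radius }a\text{ contains at most }\tfrac32e^{\pi r^2a^2}\text{ points of }\Lambda^*.\tag{3}$$

Call $y\in\Lambda^*$ *short* if $|y|\le R\sqrt K$. There are at most $e^{\pi K}\rho_R(\Lambda^*)\le(Rr)^{2K}$ short vectors. Call a short vector *resonant* if $|\theta y-z|\le1$ for some $z\in\Lambda^*$ and some $\theta\in[K^{-1/4},1/(Rr)]$.

*There are at most $e^{4K}$ resonant vectors.* We have $|z|\le\sqrt K/r+1$, so (3) leaves $e^{(\pi+o(1))K}$ choices of $z$. Round $\theta$ up to a multiple $\theta_0$ of $1/K$, for which there are at most $K$ choices. Then $y$ lies within $2K^{1/4}$ of $z/\theta_0$, and (3) leaves $e^{o(K)}$ choices of $y$.

*Other short vectors are rarely orthogonal to a sample.* Let $x\sim\mathcal D_{\Lambda,2r}$, and let $y$ be short and not resonant. For $K^{-1/4}\le|\theta|\le1/(Rr)$, all points of $\Lambda^*+\theta y$ have norm greater than $1$. Thus
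$$0\le\mathbb E\,e(\theta\langle x,y\rangle)\le e^{-3\pi r^2}\rho_{1/r}(\Lambda^*+\theta y)\le1/K .$$
The probability density $Rr(1-Rr|\theta|)_+$ has a nonnegative Fourier transform that equals $1$ at zero. Integrating against this density gives
$$\Pr(\langle x,y\rangle=0)\le2RrK^{-1/4}+1/K\le K^{-1/5}.$$

Take $n=\lceil11K\log(Rr)/\log K\rceil$ independent samples $x_1,\dots,x_n$. By a union bound, with probability greater than $1/2$, every short vector orthogonal to all of them is resonant. By (F1) and Markov's inequality, $\sum_i|x_i|^2\le4r^2nK$ with probability greater than $1/2$. Fix a tuple with both properties and call it the *fingerprint* of $E$. The number of possible fingerprints is at most $(e^\pi(1+2r))^{nK}$, whose logarithm satisfies the stated bound.

*The fingerprint nearly determines $E$.* Suppose that a dense $E'$ contains the fingerprint of $E$, and that $k=\dim E-\dim(E\cap E')\ge\eta K$. The lattice $N=\Lambda^*\cap(E\cap E')^\perp$ has rank $k$, and (F3) gives
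$$\det N=\operatorname{ht}(E\cap E')/\operatorname{ht}(E)\le t^K .$$
Some cube of side $R$ in the span of $N$ contains at least $R^k/t^K\ge e^{5K}$ points of $N$. Subtracting one of them gives $e^{5K}$ short vectors orthogonal to the fingerprint. They cannot all be resonant, a contradiction.

It remains to place in $\mathcal N$ one dense subspace for each fingerprint that occurs. ∎

### C. Proof of Theorem 1

Take $S=[K]$ and fix $\eta\in(0,1)$. Let $E$ and $P$ be given by Lemma 2, and let $\tilde E$ be given by Lemma 3. Let $\tilde P$ be the projection onto $\tilde E^\perp$, and put $\varrho=\mathbb E\operatorname{tr}\tilde P/K$. Lemmas 1–3 give
$$\Delta\ge(1-\varrho-\eta)K-o(K).\tag{4}$$

Since $\log t=o(\sqrt{\log K})$, we have $H(\tilde E)=o(K^2)$. The rows of $U$ are independent given $W$, so $\sum_lI(\tilde E;u_l\mid W)\le H(\tilde E)$. Also $I(\tilde E;W)\le I(Q;W)$. Hence some $l$ satisfies
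$$I(\tilde E;W,u_l)=o(K).\tag{5}$$

Put $x=u_l/\sigma$, let $w$ be the indicator vector of $W$, and let $\delta_K=D/K$. With $\alpha=\varrho/\sqrt\kappa\le1$, define the test statistic
$$\Psi(w,y)=\sum_i(w_i-\delta_K)(1-\cos\alpha y_i).$$
It satisfies $|\Psi(w,y)-\Psi(w',y')|\le2d_H(w,w')+\sqrt K|y-y'|$. We bound $\mathbb E\Psi(w,\tilde Px)$ from both sides.

*Lower bound.* Consider independent pairs $(w_i',x_i')$ with $w_i'\sim\mathrm{Bernoulli}(\delta_K)$ and $x_i'=w_i'v_i/\sigma$, where $v_i\sim\mu$ is independent of $w_i'$. The law of $(w,x)$ has divergence at most $\log(K+1)$ from this product law. By (1) and (5), we may take $(w',x')$ independent of $\tilde E$ and at expected Hamming distance $o(K)$ from $(w,x)$. The fourth-moment bound and Cauchy–Schwarz then give $\mathbb E|x-x'|^2=o(K)$.

Fix $\tilde P$ and put $y=\tilde Px'$. Then
$$\mathbb E[y_i^2\mid w_i'=1]-\mathbb E[y_i^2\mid w_i'=0]=\tilde P_{ii}^2,\qquad \mathbb E[y_i^4\mid w_i'=1]\le3+\kappa\le4\kappa .$$
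Use $z^2/2-z^4/24\le1-\cos z\le z^2/2$, the bound $\sum_i\tilde P_{ii}^2\ge(\operatorname{tr}\tilde P)^2/K$, and Jensen's inequality. We obtain
$$\mathbb E\Psi(w,\tilde Px)\ge\delta(1-\delta)K\Big(\frac{\alpha^2\varrho^2}2-\frac{\kappa\alpha^4}6\Big)-o(K)=\frac{\delta(1-\delta)\varrho^4}{3\kappa}K-o(K).\tag{6}$$

*Upper bound.* Write $\tilde Px=\tilde PPx+\tilde P(x-Px)$. The second term lies in $\tilde PE$, a space of dimension less than $\eta K$ that is determined by $Q$. Round its coordinates in an orthonormal basis of this space to the nearest integers, obtaining a vector $z$ with $|z|\le2|x|$. By (F2) with $s=\eta^{-1/2}$, we have $H(z\mid Q)=O(\sqrt\eta K)$.

Put $T=(Q,Px,z)$. By Lemma 2, $I(W;T)\le O(\sqrt\eta K)+o(K)$. Moreover, $T$ determines a vector $\hat y$ with $|\hat y-\tilde Px|\le\sqrt{\eta K}$. By (2), $w$ is at expected Hamming distance $O(\eta^{1/4}K)+o(K)$ from a $\mathrm{Bernoulli}(\delta_K)$ vector $w''$ independent of $T$. Since $\mathbb E\Psi(w'',\hat y)=0$,
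$$\mathbb E\Psi(w,\tilde Px)\le O(\eta^{1/4}K)+o(K).\tag{7}$$

By (6) and (7), $\varrho\le O(\eta^{1/16})+o(1)$. Substituting in (4) and letting $\eta\to0$ proves Theorem 1. ∎

### D. Proof of Theorem 2

We no longer use Lemma 3. Instead we show that $E$ is much larger than $B$, and that the rows of $U$ add many dimensions beyond $E$. Let $j=\lceil\gamma K\rceil$, let $E$ and $P$ be given by Lemma 2, and put $n=\dim E$.

**Lemma 4.** *For every $a\ge1$ there is a $\gamma=\gamma(a,\lambda,\delta,\kappa)\in(0,1-\delta)$ such that $\mathbb En\ge a\gamma K$ for all large $K$.*

*Proof:* Put $\nu=\mathbb En/K$, and let $P_E$ be the projection onto $E$. Constants $C$ below depend only on $\lambda$ and $\kappa$. In Frobenius norm,
$$\sum_l|P_Eu_l|^2\le\sqrt n\,\|VV^{\mathsf T}\|_F,\qquad \mathbb E\|VV^{\mathsf T}\|_F^2\le2\kappa\sigma^4K^3 .$$
Hence, for some $l$, the vectors $x=u_l/\sigma$ and $z=P_Ex$ satisfy $\mathbb E|z|^2\le C\sqrt\nu K$.

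Let $y=Px=x-z$ and $T=(Q,S,y)$. By Lemma 2 and (2), $\mathbb E|B\triangle B'|=o(K)$. Let $f$ be the vector of signs of $y$, and let $f_B$ equal $f$ on $B$ and zero elsewhere. Since $x$ vanishes on $B$,
$$\sum_{i\in B}\min(|y_i|,1)\le\langle y,f_B\rangle=-\langle z,f_B\rangle\le|z|\,|P_Ef_B| .\tag{8}$$

The Paley–Zygmund inequality gives $\mathbb E\min(|v|/\sigma,1)\ge1/(6\kappa)$. Replacing $B$ by $B'$, the left side of (8) has expectation at least
$$g\big(D/(6\kappa)-\sqrt K\,\mathbb E|z|\big)-o(K).$$
For the right side, $\mathbb E[\,|P_Ef_{B'}|^2\mid T]\le gn+g^2K$. Thus $\mathbb E|P_Ef_B|^2\le2(g\nu+g^2)K+o(K)$.

Suppose that $\nu<a\gamma$ for infinitely many $K$. Take expectations in (8), apply Cauchy–Schwarz, and divide by $gK$. Since $g\ge\gamma$, the limit along these $K$ gives
$$\delta/(6\kappa)\le C(a\gamma)^{1/4}\big(1+\sqrt{2a+2}\big).$$
This is false when $\gamma$ is small enough. ∎

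For the rest of this section put $J=\min\{p,K^{D/(2(D-L))}\}$ and $R=J^{L/D}$. Then $\sqrt K\le J\le K^{O(1)}$, $R\le p$, and $J=\min\{p,R\sqrt K\}$.

**Lemma 5.** *The lattice $\Lambda_V=\{y\in\mathbb Z^D:Vy\equiv0\bmod p\}$ satisfies $\mathbb E\rho_R(\Lambda_V)\le K^{o(K)}$.*

*Proof:* Let $v,v'\sim\mu$ be independent. The moment bounds give $\Pr(0<|v-v'|\le4\sqrt\kappa\sigma)\ge1/(8\kappa)$. So some integer $a$ with $0<|a|<p$ has $\omega:=\Pr(v-v'=a)=K^{-o(1)}$. It follows that $|\mathbb E\,e(xv)|\le\exp(-\omega\|ax\|^2)$ for all real $x$.

For $y\in\mathbb Z^D$ and $0\le i\le D$, define
$$Z_i(y)=\frac1p\sum_{\theta\in\mathbb F_p}\exp\Big(-\omega\sum_{k\le i}\|\theta y_k/p\|^2\Big).$$
Fourier inversion gives $\Pr(Vy\equiv0)\le Z_D(y)^L$. It therefore suffices to bound $\sum_y\rho_R(y)Z_D(y)^L$. The terms with $Z_D<5/J$ contribute at most $(1+R)^D(5/J)^L=e^{O(K)}$.

Split the other terms into $O(\log K)$ classes $\zeta\le Z_D<2\zeta$, with $5/J\le\zeta\le1$, and fix a class. Put $\xi=\log^2K/K$, and call $i$ *exceptional* if $Z_i<(1-\xi)Z_{i-1}$. There are at most $(\log J)/\xi=O(K/\log K)$ exceptional indices.

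Let $\nu_i$ be the distribution on $\mathbb F_p$ proportional to the summands of $Z_{i-1}$. If $i$ is not exceptional, then $y_i\bmod p$ lies in
$$\mathcal X_i=\{x\in\mathbb F_p:\mathbb E_{\theta\sim\nu_i}\|\theta x/p\|^2\le2\xi/\omega\},$$
a set determined by $y_1,\dots,y_{i-1}$. Let $h=\lfloor\frac1{10}\sqrt{\omega/(2\xi)}\rfloor=K^{1/2-o(1)}$. Every $x$ in the $h$-fold sumset of $\mathcal X_i$ has $\mathbb E_{\nu_i}\|\theta x/p\|^2\le1/100$, and hence $|\hat\nu_i(x)|\ge1/2$. By Parseval's identity,
$$\sum_x|\hat\nu_i(x)|^2\le1/Z_{i-1}\le1/\zeta .$$
The sumset thus has at most $4/\zeta<p$ elements. The Cauchy–Davenport theorem gives $|\mathcal X_i|\le1+4/(\zeta h)$.

Choose the set of exceptional indices and sum over the coordinates in order. An exceptional coordinate has total weight at most $1+R$. Each residue class modulo $p$ has weight at most $2$. The class therefore contributes at most
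$$e^{O(K)}\Big(1+\frac4{\zeta h}\Big)^D\zeta^L\le K^{o(K)}\max\{1,J^{D-L}K^{-D/2}\}=K^{o(K)}.\qquad∎$$

**Lemma 6.** $\mathbb E\dim\mathcal C_S\ge L+(1-L/D)\,\mathbb En-o(K)$.

*Proof:* Condition on $(Q,S,W,V)$. The lattice $\Gamma=E^\perp\cap\mathbb Z^S$ has rank $D+j-n$ and determinant at most $t^K$. Its reduction modulo $p$ is the dual code of the reduction of $E\cap\mathbb Z^S$. Let $d$ be the dimension of $\{Uy\bmod p:y\in\Gamma\}$. By Lemma 2,
$$\dim\mathcal C_S\ge n+d-o(K).$$

Draw $y\sim\mathcal D_{\Gamma,R}$. By (F1),
$$H(y)\ge\log\rho_R(\Gamma)\ge(D+j-n)\log R-K\log t .$$
The vector $Uy\bmod p$ is determined by $d$ of its coordinates, so its entropy is at most $d\log p$. Applying (F2) to the same coordinates of $Uy$ also bounds this entropy by
$$d\log(1+\sigma R\sqrt K)+\|V\|_F^2/(2\sigma^2K).$$
The last term has expectation at most $K$. Finally, given $Uy\bmod p$, the vector $y$ lies in a coset of $\Lambda_V\times\mathbb Z^B$. By (F2),
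$$H(y\mid Uy\bmod p)\le\log\rho_R(\Lambda_V)+j\log(1+R)+K/2 .$$

Combine these bounds and take expectations, using Lemma 5 and Jensen's inequality. This gives
$$(D-\mathbb En)\log R\le(\mathbb Ed)\log J+o(K\log K).$$
Since $\log R/\log J=L/D$, we get $\mathbb Ed\ge(D-\mathbb En)L/D-o(K)$, as required. ∎

To finish, apply Lemma 4 with $a=2/(1-\lambda/\delta)$. Lemma 6 gives $\mathbb E\dim\mathcal C_S\ge L+2\gamma K-o(K)$. Lemma 1 then gives $\Delta\ge K-D+L+\gamma K-o(K)$, which proves Theorem 2. ∎

## VI. Achievability Scheme

We now describe the Gaussian Lattice protocol. Put
$$s_0=K^\beta,\qquad \mu=\mathcal D_{\mathbb Z,s_0},\qquad m=K-D+L+\lceil\varepsilon K\rceil .$$
If $m>K$, the user downloads everything, so assume $m\le K$. For a vector or matrix $V$, write $\mu(V)$ for the product of the probabilities of its entries.

Let $s$ be a parameter, fixed in Lemma 9. A *decoder* for $G_0\in\mathbb Z^{m\times(K-D)}$ is a matrix $\Phi\in\mathbb Z^{L\times m}$ such that $\Phi G_0=0$ and
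$$\Pr_{x\sim\mathcal D_{\mathbb Z^m,s}}(\Phi x=v)\le(1+K^{-2})\mu(v)\quad\text{for all }v\in\mathbb Z^L.\tag{9}$$

Let $G\in\mathbb Z^{m\times K}$ have independent $\mathcal D_{\mathbb Z,s}$ entries. Call $G$ *good* if, for every $W$, its submatrix on the columns outside $W$ has a decoder. Fix such a decoder $\Phi_W$ as a function of that submatrix alone. By Lemma 9 below and a union bound, $G$ is good with probability at least $1-2^{-K}$. Let $\Pi$ be the law of $G$ conditioned on being good.

**Step 1:** Given $(W,V)$, the user sends each good matrix $G$ satisfying $\Phi_WG_W=V$ with probability $(1-3/K)\Pi(G)/\mu(V)$. With the remaining probability, the user sends a special symbol $\perp$.

**Step 2:** On receiving $G$, the server returns $GX$. On receiving $\perp$, it returns $X$.

**Step 3:** The user computes $\Phi_W(GX)=VX_W$, or computes the demand directly from $X$.

**Example 1.** To illustrate the decoding algebra alone, take $K=3$, $D=2$, $L=1$ and
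$$G=\begin{bmatrix}1&1&1\\0&1&3\end{bmatrix}.$$
The vectors $(3,-1)$, $(1,-1)$ and $(0,1)$ recover $3X_1+2X_2$, $X_1-2X_3$ and $X_2+3X_3$, respectively. So $G$ is consistent with every support. The purpose of (9) is to make the coefficients obtained in this way follow the user's actual distribution.

**Lemma 7.** *The Gaussian Lattice protocol is well defined, has zero leakage, and has $\Delta\le m+3$.*

*Proof:* Before conditioning, $G_W$ is independent of the other columns. Thus (9) gives
$$\Pi(\Phi_WG_W=V)\le\frac{(1+K^{-2})^D}{1-2^{-K}}\,\mu(V)\le\frac{\mu(V)}{1-3/K}.$$
The probabilities in Step 1 therefore sum to at most one. For each $W$ and each good $G$, exactly one $V$ leads to $G$. Hence $\Pr(Q=G\mid W)=(1-3/K)\Pi(G)$ and $\Pr(Q=\perp\mid W)=3/K$, neither of which depends on $W$. The download is at most $m+(3/K)K$. ∎

To prove Theorem 3, it remains to show that decoders exist. We use the following lemma twice.

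**Lemma 8.** *Fix $c\ge1$, and let $Y=K^C$ for a constant $C$ that is sufficiently large in terms of $\varepsilon$ and $c$. Assume the following.*

- *$\ell\ge1$, $\ell+\varepsilon K\le n\le K$, $N\ge Y$, and $e^{-K}\le\xi\le N^{-\ell/(n-\ell)}/Y$.*
- *$\Lambda\supseteq\mathbb Z^n$ is a lattice in $\mathbb R^n$, and $\mathcal T=\mathcal T+\Lambda$ is a union of at most $K^{cK}$ cosets of $\mathbb Z^n$.*
- *$M=M_0+M_1$ is an $\ell\times n$ matrix. Here $M_0$ is fixed, with rows in $\Lambda$ and entries of size at most $K^cN$, and $M_1$ has independent $\mathcal D_{\mathbb Z,N}$ entries.*

*Then, for large $K$, the following holds with probability at least $1-4^{-K}$. The entries of $M_1$ have size at most $KN$. Moreover, whenever $\theta\in\mathbb R^\ell$ and $\theta M$ is within $\ell_\infty$ distance $\xi$ of $\mathcal T$, some integer $1\le h\le Y$ satisfies $\|h\theta\|\le Y^2\xi/N$.*

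*Proof:* Distances in this proof are in $\ell_\infty$, and implied constants depend only on $c$. The entry bound fails with probability at most $2K^2e^{-\pi K^2}$. When it holds, the map $\theta\mapsto\theta M$ is $K^{c+2}N$-Lipschitz. The claim is periodic in $\theta$, so take $\theta\in[0,1)^\ell$. Each net below is chosen inside the set it covers.

Let $h(\theta)$ be the least positive integer $h$ with $\|h\theta\|\le K/N$, and put $h_0=\lfloor1/\xi\rfloor$. Fix $\theta$ and let $h=\min\{h(\theta),h_0\}$. By (F1), each coordinate $x$ of $\theta M$ has $|\mathbb E\,e(kx)|\le3e^{-\pi K^2}$ for $0<k<h$. By the Fejér kernel bound, $x\bmod1$ lies in any given arc of length $4/h$ with probability $O(1/h)$. The coordinates are independent, so
$$\Pr\big(\operatorname{dist}(\theta M,\mathcal T)\le2/h\big)\le K^{O(K)}h^{-n}.\tag{10}$$

*Case 1: $h(\theta)\ge h_0$.* These $\theta$ have a net of spacing $1/(h_0K^{c+2}N)$ and size $K^{O(K)}(h_0N)^\ell$. By (10), the probability that any of them has $\operatorname{dist}(\theta M,\mathcal T)\le\xi$ is at most
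$$K^{O(K)}N^\ell h_0^{\ell-n}\le K^{O(K)}Y^{-\varepsilon K}.$$

*Case 2: $Y<h(\theta)=h<h_0$.* These $\theta$ lie within $K/(hN)$ of $h^{-1}\mathbb Z^\ell$. They have a net of spacing $1/(hK^{c+2}N)$ and size $K^{O(K)}h^\ell$. Summing (10) over the net and over $h>Y$ gives probability at most $K^{O(K)}Y^{1-\varepsilon K}$.

*Case 3: $h(\theta)=h\le Y$.* Let $\theta'$ be $h\theta$ minus a nearest integer vector. If $\operatorname{dist}(\theta M,\mathcal T)\le\xi$, then $\theta'M$ is within $Y\xi$ of a point $z\in h\mathcal T+\Lambda$ with $|z|_\infty\le K^{c+3}+1$. Over all $h\le Y$, there are at most $YK^{O(K)}$ such points.

If the conclusion fails, then $\alpha\le|\theta'|_\infty\le2\alpha$ for one of $O(K)$ dyadically spaced values $\alpha\ge Y^2\xi/N$. This shell has a net of spacing $\alpha/(YK^{c+2})$ and size $K^{O(K)}Y^\ell$. Some net point $\theta''$ then satisfies $|\theta''M-z|_\infty\le2\alpha N/Y$.

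Fix $\theta''$ and $z$, choose $i$ with $|\theta_i''|\ge\alpha$, and condition on all rows of $M$ except row $i$. Each entry of row $i$ must lie in a prescribed interval of length $4N/Y$, which has probability at most $5/Y$. This case therefore has total probability at most $K^{O(K)}Y^{1-\varepsilon K}$.

For large $C$, the failure probabilities sum to less than $4^{-K}$. ∎

**Lemma 9.** *If $\beta$ is sufficiently large in terms of $\varepsilon$, then for large $K$ there is an $s$ such that a matrix $G_0\in\mathbb Z^{m\times(K-D)}$ with independent $\mathcal D_{\mathbb Z,s}$ entries has a decoder with probability at least $1-4^{-K}$.*

*Proof:* Put $\ell=K-D$ and $n=m-\ell=L+\lceil\varepsilon K\rceil$. Let $Y_1=K^{C_1}\ge K^{10}$ be given by Lemma 8 with $c=1$, and let $Y_2\ge Y_1$ be given by Lemma 8 with $c=6C_1$. Define
$$\xi_1=s^{-\ell/n}Y_1^{-3},\qquad \chi=K^{10}/\xi_1,\qquad N=Y_2^2,\qquad a=K^7\chi N .$$
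Choose $s$ so that $sa=(1-K^{-4})s_0$. We have $sa=s^{m/n}K^{17}Y_1^3Y_2^2$ and $m/n\le1/\varepsilon$. Thus a sufficiently large $\beta$ gives $Y_2^{4/\varepsilon}\le s\le K^\beta$.

*The kernel of $G_0$.* Apply Lemma 8 to $M=G_0^{\mathsf T}$, with $M_0=0$, $\Lambda=\mathcal T=\mathbb Z^m$, Gaussian parameter $s$, and tolerance $\xi_1$. Fix any $G_0$ satisfying its conclusion. We show that this $G_0$ has a decoder.

Suppose that $z\in\mathbb Z^m$ is within $\xi_1$ of $\theta G_0^{\mathsf T}$. Then, for some $1\le h\le Y_1$ and some integer vector $w$,
$$|hz-wG_0^{\mathsf T}|_\infty\le(Y_1+K^2Y_1^2)\xi_1<1,\quad\text{so}\quad hz=wG_0^{\mathsf T}.\tag{11}$$
Next, if $|\theta|_\infty=2Y_1^2\xi_1/s$, then $\|h\theta\|>Y_1^2\xi_1/s$ for all $1\le h\le Y_1$. Hence $|\theta G_0^{\mathsf T}|_\infty>\xi_1$. By scaling, all $\ell$ singular values of $G_0$ are at least $s/Y_1^3$.

Let $\Gamma=\{y\in\mathbb Z^m:yG_0=0\}$, a lattice of rank $n$. By (11), the column lattice of $G_0$ has index at most $Y_1^\ell$ in the lattice of integer points of its span. So (F3) gives $\det\Gamma\ge(s/Y_1^4)^\ell$. Also, by (11) and (F3), nonzero vectors of $\Gamma^*$ have norm at least $\xi_1$. By (F4), $\Gamma$ has covering radius at most $\chi K^{-9}$.

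*Coordinates on $\Gamma$.* Let $f_1,\dots,f_n$ be an orthonormal basis of the span of $\Gamma$. Let $F$ be the matrix whose $i$th row is a point of $\Gamma$ nearest to $\chi f_i$. Its singular values lie in $[\chi/2,2\chi]$. The lattice $\Lambda=\{y\in\mathbb R^n:yF\in\Gamma\}$ contains $\mathbb Z^n$ with index at most $(2\chi)^n/\det\Gamma\le Y_1^{5K}$.

Consider the points $z\in\mathbb Z^m$ within Euclidean distance $K/s$ of the span of $\Gamma$. Let $\mathcal T$ be the set of $y\in\mathbb R^n$ such that $yF$ is the orthogonal projection of such a point onto that span. For such $z$, the integer vector $zG_0$ has entries of size at most $K^3$ and determines $z$ modulo $\Gamma$. Thus $\mathcal T=\mathcal T+\Lambda$ consists of at most $Y_1^{6K}$ cosets of $\mathbb Z^n$.

*A random decoder.* For each $i\le L$, independently choose a uniform coset in $\Lambda/\mathbb Z^n$. Let row $i$ of $M_0$ be a point of this coset within $\ell_\infty$ distance $1$ of the solution $y$ of $yF=af_i$. The entries of $M_0$ have size at most $K^8N$. Let $M_1$ have independent $\mathcal D_{\mathbb Z,N}$ entries, and put $\Phi=(M_0+M_1)F$. The rows of $\Phi$ lie in $\Gamma$, so $\Phi G_0=0$.

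Conditionally on $M_0$, Lemma 8 applies to this $L\times n$ matrix with $Y=Y_2$ and tolerance $\xi_2=2K/(s\chi)$. Indeed, $\xi_2\le1/s\le N^{-1/\varepsilon}/Y_2$.

For each prime $h\le Y_2$, (F1) shows that each row of $\Phi$ has at most twice the uniform probability of lying in any class of $\Gamma/h\Gamma$. The rows are therefore linearly dependent in $\Gamma/h\Gamma$ with probability at most $2h^{L-n}$. These probabilities sum to $o(1)$. So we may fix a $\Phi$ that satisfies the conclusion of Lemma 8 and whose rows are independent in all these quotients.

In operator norm, $\Phi$ differs from the matrix with rows $af_1,\dots,af_L$ by at most $4K^2N\chi=4aK^{-5}$. Hence
$$\text{all singular values of }\Phi\text{ lie in }\big[(1-2K^{-4})s_0/s,\ s_0/s\big].\tag{12}$$

Suppose that $z\in\mathbb Z^m$ and $|z-\theta\Phi|\le K/s$. Then $\theta(M_0+M_1)$ is within $\xi_2$ of $\mathcal T$. Lemma 8 gives $1\le h\le Y_2$ and an integer vector $w$ with
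$$|hz-w\Phi|\le Y_2K/s+2a\sqrt K\,Y_2^2\xi_2/N<1 .$$
So $hz=w\Phi$, and in particular $z\in\Gamma$. Independence modulo the prime factors of $h$ shows that $z$ lies in the row lattice of $\Phi$. Thus the row lattice is primitive, and every other integer point is farther than $K/s$ from its span.

*The distribution of $\Phi x$.* Let $\Lambda_\Phi=\{x\in\mathbb Z^m:\Phi x=0\}$. By (F3), $\det\Lambda_\Phi=\sqrt{\det\Phi\Phi^{\mathsf T}}$, and nonzero vectors of $s\Lambda_\Phi^*$ have norm greater than $K$. By packing, $s\Lambda_\Phi^*$ has at most $(1+2r/K)^K\le e^{2r}$ points of norm at most $r$. Hence $\rho_{1/s}(\Lambda_\Phi^*)\le1+2^{-K}$.

By (12), the shortest real solution of $\Phi x=v$ has norm at least $s|v|/s_0$, and it is orthogonal to $\Lambda_\Phi$. Thus (F1) and (12) give
$$\Pr(\Phi x=v)\le\frac{\rho_{s_0}(v)\,\rho_s(\Lambda_\Phi)}{s^m}\le\frac{1+2^{-K}}{(1-2K^{-4})^L}\cdot\frac{\rho_{s_0}(v)}{s_0^L}\le(1+K^{-2})\mu(v).$$
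This is (9), so $\Phi$ is a decoder. ∎

Lemmas 7 and 9 together prove Theorem 3.
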